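# Nearly Tight Bounds on the Number of Microchoices in Mistake-Driven Learning of Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron algorithm can learn while seeing only random points that its current classifier gets wrong, and the microchoice bound of Gat (2003) charges it for each such point. This paper determines, up to a factor of $\log\log(1/\epsilon)$, how many such points are needed in the worst case to reach error $\epsilon$ on a partial concept class of VC dimension $d$. Labels are noise-free, the confidence level is fixed, and the algorithm may use arbitrary randomized classifiers and unlimited computation.

With $L=\log(1/\epsilon)$, it is shown that $O(dL^2/\log L)$ points always suffice, and that some partial class requires $\Omega(dL^2/\log^2 L)$. For $d=1$ the lower bound gives the exact order. With deterministic classifiers $O((d+\log L)L^2)$ points suffice. The upper bounds include ordinary VC classes, for which they improve an earlier bound of $O(dL^9)$. The lower bound implies that on IID data from a partial class, algorithms that update only after mistakes can be forced to make more mistakes, by an unbounded factor, than unrestricted algorithms.

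**Keywords:** microchoice, mistake-driven learning, random counterexamples, partial concept classes

## 1. Introduction

Langford and Blum (1999) bound the generalization error of an iterative algorithm by charging it for every choice it makes. Gat (2003) applies this accounting to the version of the perceptron algorithm that corrects its hyperplane using a randomly drawn misclassified training point. For a fixed number of corrections he obtains a bound of order $1/\sqrt n$, where $n$ is the number of training points.

That analysis takes the number of corrections as given. For linear classifiers with a margin, the number is bounded by the theorem of Novikoff (1962). This paper considers the general question: how many random misclassified points must an algorithm see, if it sees nothing else? I call such algorithms *mistake-driven*. The learning problems are the partial concept classes of Alon et al. (2021), which include both ordinary (total) VC classes and classes defined by a margin condition.

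There are reasons to expect the answer $dL$, where $d$ is the VC dimension and $L=\log(1/\epsilon)$. An algorithm that sees every example of an IID sequence reaches expected error $\epsilon$ after $O(dL)$ expected mistakes (Haussler, Littlestone, & Warmuth, 1994; Alon et al., 2021). And against an adversary, a deterministic algorithm loses nothing by ignoring the examples it classifies correctly (Littlestone, 1988).

Exact learning from random counterexamples has been studied by Angluin and Dohrn (2017), Chase, Freitag, and Reyzin (2023), and Braverman et al. (2026). Their bounds involve the size of the class or its Littlestone dimension, both of which can be infinite when $d=1$. The closest earlier result is that of Głuch and Urbanke (2021), who show that $O(dL^9)$ random counterexamples suffice for total classes.

The results of this paper, for noise-free labels and a fixed confidence level, are as follows.

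- Every partial class can be learned in $O(dL^2/\log L)$ steps with randomized classifiers, and in $O((d+\log L)L^2)$ steps with deterministic ones (Theorem 1).
- For $d=1$, $O(L^2/\log^2L)$ steps with randomized classifiers suffice (Theorem 2).
- For every $d$ there is a partial class that requires $\Omega(dL^2/\log^2L)$ steps, even with randomized classifiers (Theorem 3).

For partial classes, then, the exponent of $L$ is 2 rather than 1. The lower bound is not claimed for total classes.

The upper bounds combine two devices. One is a potential that counts the labelings of a random tuple of points. It is related to the shattering probabilities of Hanneke (2012) and Goel et al. (2023). The other is a majority vote with capped weights, in the manner of Freund (1995) and Domingo and Watanabe (2000). The hard class builds on the problem of separating a clique from an independent set, whose connection with partial classes was used by Alon et al. (2021).

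Sections 2 and 3 give the model and the notation. Section 4 develops the two devices, and Section 5 assembles them into the algorithms. Section 6 constructs the hard class, and Section 7 proves the lower bound and its consequences.

## 2. Definition of a mistake-driven algorithm

Informally, a mistake-driven algorithm holds a working classifier and is shown a random point on which that classifier errs. It then chooses a new working classifier. It has no other access to the data, labeled or unlabeled.

Let $\mathcal X$ be any feature space. A *partial concept* is a function $f:\mathcal X\to\{-1,1,*\}$, where $*$ means "undefined". It is *total* if it is defined everywhere. A class $\mathcal C$ of partial concepts *shatters* a set if every $\pm1$ labeling of the set is the restriction of a member of $\mathcal C$. The VC dimension of $\mathcal C$ is the largest size of a shattered set.

A *problem* for $\mathcal C$ consists of a discrete¹ distribution $\mathbf P$ over $\mathcal X$ and a target $f^*\in\mathcal C$ that is defined on the support of $\mathbf P$. A *classifier* $c$ assigns to each point a label, which may be random. Let $\ell_c(x)$ be the probability that this label differs from $f^*(x)$. The risk of $c$ is
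$$\mathbf R(c)=\sum_x\mathbf P(x)\,\ell_c(x).$$

In one *step* the algorithm presents a classifier $c$ and receives the *answer* $(x,f^*(x))$ with probability
$$\mathbf P(x)\,\ell_c(x)/\mathbf R(c).$$
This is the distribution of the first mistake of $c$ on an IID sequence from $\mathbf P$. If $\mathbf R(c)=0$, the run ends with output $c$.

The algorithm knows $\mathcal C$, but not $\mathbf P$ or $f^*$. The classifiers it presents, and the one it outputs, may depend in any way on earlier answers and on its own random coins. They need not belong to $\mathcal C$.

When $\mathbf P$ is uniform on a training set and $c$ is deterministic, a step is exactly the microchoice made by the perceptron algorithm in Gat (2003).

## 3. Notation and terminology

- Logarithms are natural unless a base is shown. Throughout, $0<\epsilon\le1/20$, $L=\log(1/\epsilon)$ and $d\ge1$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute.
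- Let $g$ be a deterministic classifier and let $a:\mathcal X\to[0,1]$. Then $g[a]$ is the classifier that reverses the label $g(x)$ with probability $a(x)$. For a set $A$, the classifier $g[A]$ reverses $g$ on $A$.
- Sauer's lemma (Sauer, 1972) is used in the following form. A subset of $\{0,1\}^r$ of VC dimension at most $d\le r$ has at most $(er/d)^d$ members.
- A finite sequence of random variables $\xi_i$ is *adapted* if each $\xi_i$ is determined by the information available at time $i$. Its *conditional means* $\mu_i$ are taken given the information available at time $i-1$.

**Lemma 1.** *Let $\xi_i\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $\Delta>0$. Each of the inequalities*
$$\sum\xi_i\le2\sum\mu_i+\Delta,\qquad\sum\mu_i\le2\sum\xi_i+2\Delta$$
*holds with probability at least $1-e^{-\Delta}$.*

**Proof:** For $\xi\in[0,1]$, $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Hence $\exp\sum(\xi_i-2\mu_i)$ and $\exp\sum(\mu_i/2-\xi_i)$ have expectations at most 1. Apply Markov's inequality. □

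## 4. Locating the errors of a classifier

Fix a class of VC dimension at most $d$, a problem for it, and a deterministic classifier $g$ of positive risk. Let $D$ be the set of points in the support of $\mathbf P$ on which $g$ errs, and let $\mathbf Q=\mathbf P(\cdot\mid D)$. Presenting $g$ produces a sample from $\mathbf Q$. The aim is to find a set $A$ close to $D$, since
$$\mathbf R(g[A])=\mathbf P(A\setminus D)+\mathbf P(D\setminus A).$$

It is convenient to *recode* each concept, writing 1 where it disagrees with $g$ and 0 where it agrees. Undefined values stay undefined. The VC dimension is unchanged, and on the support of $\mathbf P$ the target $f^*$ becomes the indicator of $D$.

### 4.1. Votes

Let $V$ be a subclass of the recoded class, and let $U$ be a tuple of points. A *pattern* of $V$ on $U$ is the vector of values on $U$ of a member of $V$ that is defined on all of $U$. Let $z(p)$ be the number of zeros in a pattern $p$, and set
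$$W(V,U)=\sum_p2^{-z(p)},\qquad V_x=\{f\in V:f(x)=0\},$$
where the sum is over distinct patterns. Say that $U$ *votes for* $x$, relative to $V$, if
$$W(V_x,U)\le W(V,U)/2 .$$

Let $b=6000d-1$, and let $U$ consist of $b$ independent samples from $\mathbf Q$. Define
$$r(V,x)=\Pr(U\text{ votes for }x),\qquad\Phi(V)=\mathbf E\log_2W(V,U).$$
The next lemma says that most points of $D$ receive votes, and that any point outside $D$ which tends to receive votes can be used to lower $\Phi$.

**Lemma 2.** *Assume $f^*\in V$.*

1. *$0\le\Phi(V)\le b$. If $f^*(x)=0$, then $\Phi(V_x)\le\Phi(V)-r(V,x)$.*
2. *$\sum_x\mathbf Q(x)(1-r(V,x))\le1/64$.*

**Proof:** The target contributes the all-ones pattern, so $1\le W(V,U)\le2^b$. If $f^*(x)=0$, the same holds for $V_x$. Passing from $V$ to $V_x$ never increases $\log_2W$, and lowers it by at least 1 when $U$ votes for $x$. This proves part 1.

For part 2, draw $x$ from $\mathbf Q$ independently of $U$, and let $U'=(U,x)$. Give each pattern $p$ of $V$ on $U'$ the probability $2^{-z(p)}/W(V,U')$. Let $\theta_i$ be the resulting probability that $p_i=0$.

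The entropy of this distribution, in bits, is $\sum_i\theta_i+\log_2W(V,U')$. Since $W(V,U')\ge1$, Sauer's lemma gives $\sum_i\theta_i\le d\log_2(6000e)$. The entries of $U'$ are exchangeable, so
$$\mathbf E\,\theta_{b+1}\le\frac{\log_2(6000e)}{6000}\le\frac1{384}.$$

Every pattern on $U'$ extends a pattern on $U$, so $W(V,U')\le\frac32W(V,U)$. The patterns on $U'$ that end in 0 have total weight $W(V_x,U)/2$. Therefore
$$W(V_x,U)=2\theta_{b+1}W(V,U')\le3\theta_{b+1}W(V,U).$$
If $U$ does not vote for $x$, then $\theta_{b+1}>1/6$. Markov's inequality completes the proof. □

### 4.2. Counters

Let $B_1,\dots,B_k$ be sets, to be thought of as the points that receive a vote in each of $k$ rounds. Each point carries a counter, defined by $h_1(x)=0$ and
$$h_{t+1}(x)=\begin{cases}\max(h_t(x)-1,\,0),&x\in B_t,\\ h_t(x)+1,&x\notin B_t.\end{cases}\tag{1}$$
Fix $\lambda\ge81$ and $\eta\ge\max(\mathbf P(D),\epsilon)$. Set
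$$a_t(x)=\lambda^{-h_t(x)},\qquad M_t=\sum_{x\notin D}\mathbf P(x)a_t(x),$$
$$\nu_t(x)=\frac{\mathbf P(x)a_t(x)}{M_t+\eta}\quad(x\notin D),\qquad\rho_t=\sum_{x\in B_t\setminus D}\nu_t(x).$$
Thus $\rho_t\in[0,1]$ measures the wrong votes of round $t$. Since $\mathbf R(g[a_t])\le M_t+\eta$, presenting $g[a_t]$ returns each $x\notin D$ with probability at least $\nu_t(x)$.

Let $A$ be the set of points that belong to $B_t$ for at least $3k/4$ values of $t$.

**Lemma 3.** *If*
$$k\ge\frac{16L}{\log\lambda}+8+20\lambda^2\sum_{t=1}^k\rho_t,\tag{2}$$
*then*
$$\mathbf R(g[A])\le4\lambda^{-1/4}\eta+\frac4k\sum_{t=1}^k\mathbf P(D\setminus B_t).$$

**Proof:** A point outside $A$ misses more than $k/4$ of the sets $B_t$. So the second term bounds $\mathbf P(D\setminus A)$, and it remains to bound $\mathbf P(A\setminus D)$.

By (1),
$$M_{t+1}\le\lambda M_t\qquad\text{and}\qquad M_{t+1}\le M_t/\lambda+\lambda\rho_t(M_t+\eta).$$
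Let $\phi_t=\max(\log_\lambda(M_t/\eta),-1/2)$, so that $\phi_1\le L/\log\lambda$. Call round $t$ *leaky* if $\rho_t>\lambda^{-2}$, and *heavy* if $\phi_t>-1/4$. The number $l$ of leaky rounds is at most $\lambda^2\sum\rho_t$.

In a leaky round $\phi$ rises by at most 1. In any other round,
$$M_{t+1}\le\frac{2M_t+\eta}{\lambda}\le3\lambda^{-1/2}\max(M_t,\lambda^{-1/2}\eta)\le\lambda^{-1/4}\max(M_t,\lambda^{-1/2}\eta).$$
In such a round $\phi$ does not rise, and it falls by at least $1/4$ if the round is heavy. Since $\phi_{k+1}\ge-1/2$, the number of heavy rounds is at most
$$l+4(\phi_1+1/2+l),$$
which is at most $k/4$ by (2).

Let $x\in A$. Its counter rises in at most $k/4$ rounds, and so it falls in at most $k/4$ rounds. In all the remaining rounds it equals zero. Hence $a_t(x)=1$ in at least $k/4$ rounds that are not heavy. Summing over the rounds that are not heavy,
$$\frac k4\,\mathbf P(A\setminus D)\le\sum_{t\text{ not heavy}}M_t\le k\lambda^{-1/4}\eta.\qquad\square$$

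## 5. The upper bounds

### 5.1. Computational procedure

The following procedure is one *stage* of the algorithm. It takes a deterministic classifier $g$ and parameters $k,s,\lambda$, and returns a new deterministic classifier. Version (a) presents randomized classifiers, and version (b) presents only deterministic ones.

- *Initialization*

  Let $V$ be the whole class, recoded relative to $g$. Set $t\leftarrow1$ and $h_1\leftarrow0$.

- *Probe*

  Repeat the following $s$ times. Record the current $V$. In version (a), present $g[a_t]$. In version (b), draw $j$ uniformly from $\{0,\dots,k-1\}$ and present $g[\{x:h_t(x)\le j\}]$. If the point $x$ received is classified correctly by $g$, set $V\leftarrow V_x$.

- *Vote*

  Choose $V'$ uniformly from the $s$ classes recorded in this round. Present $g$ a total of $b$ times, and let $U$ be the tuple of points received. Let $B_t$ be the set of points for which $U$ votes relative to $V'$.

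- *Stop or iterate*

  Compute $h_{t+1}$ by (1). If $t<k$, set $t\leftarrow t+1$ and return to step *Probe*.

- *Output*

  Return $g[A]$, with $A$ as in Section 4.2.

A stage takes $k(s+b)$ steps, and $f^*\in V$ throughout.

### 5.2. Correctness and number of steps

**Theorem 1.** *Let $\mathcal C$ be a partial concept class of VC dimension at most $d$. Let $0<\delta<1$ and $\Delta=\log(6L/\delta)$. There are mistake-driven algorithms that, for every problem for $\mathcal C$, output a classifier of risk at most $\epsilon$ with probability at least $1-\delta$, using*

(a) *$O\big(dL\,(L/\log L+\sqrt L\,\Delta)\big)$ steps with randomized classifiers;*

(b) *$O\big(L\,(d+\Delta)(L+\Delta)\big)$ steps with deterministic classifiers.*

**Proof:** Start from any deterministic classifier and run $\lceil L/\log2\rceil\le2L$ stages. I show that if $\eta\ge\max(\mathbf R(g),\epsilon)$, then a stage returns a classifier of risk at most $\eta/2$ with probability at least $1-3e^{-\Delta}$. Applying this with $\eta=1,1/2,1/4,\dots$ gives the required risk and confidence.

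Presenting a classifier of risk zero ends the run successfully. So it may be assumed that $\mathbf R(g)>0$. For the analysis, let a probe of risk zero return nothing and let the stage continue.

Set $\Lambda=1$ in version (a) and $\Lambda=k$ in version (b). I claim that a probe in round $t$ returns each $x\notin D$ with probability at least $\nu_t(x)/\Lambda$. For version (a) this was noted in Section 4.2.

For version (b), let $c_j=g[\{h_t\le j\}]$. Since $h_t\le k-1$, the function $a_t$ is a convex combination of the indicators of the sets $\{h_t\le j\}$, $0\le j\le k-1$. If $\omega_j$ are the coefficients, then $\ell_{g[a_t]}=\sum_j\omega_j\ell_{c_j}$ and $\mathbf R(g[a_t])\ge\omega_j\mathbf R(c_j)$ for every $j$. Hence
$$\nu_t(x)\le\sum_{j:\,\mathbf R(c_j)>0}\frac{\mathbf P(x)\ell_{c_j}(x)}{\mathbf R(c_j)},$$
which proves the claim.

Lemma 1 is now applied three times.

*Probes.* Consider a probe of round $t$ with recorded class $V$. Let $\xi=r(V,x)$ if it returns a point $x\notin D$, and let $\xi=0$ otherwise. By part 1 of Lemma 2, the sum of $\xi$ over the stage is at most $b$. The conditional mean of $\xi$ is at least $\bar r/\Lambda$, where
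$$\bar r=\sum_{x\notin D}\nu_t(x)\,r(V,x).$$
So with probability at least $1-e^{-\Delta}$, the sum of $\bar r$ over all probes is at most $2\Lambda(b+\Delta)$.

*Wrong votes.* Given everything that precedes step *Vote* of round $t$, the mean of $\rho_t$ is the average of $\bar r$ over the $s$ probes of that round. So, except with a further probability $e^{-\Delta}$,
$$\sum_t\rho_t\le\frac{4\Lambda(b+\Delta)}s+\Delta.\tag{3}$$

*Missing votes.* By part 2 of Lemma 2, $\mathbf Q(D\setminus B_t)$ has conditional mean at most $1/64$. If $k\ge32\Delta$, then, except with a further probability $e^{-\Delta}$,
$$\sum_t\mathbf Q(D\setminus B_t)\le k/16.\tag{4}$$

In version (a), take
$$\lambda=2^{16}L^{1/4},\qquad s=b,\qquad k=\lceil16L/\log\lambda+8+180\lambda^2\Delta\rceil.$$
The right side of (3) is at most $9\Delta$, so (2) holds.

In version (b), take
$$\lambda=2^{16},\qquad s=\lceil160\lambda^2(b+\Delta)\rceil,\qquad k=\lceil32L/\log\lambda+16+40\lambda^2\Delta\rceil.$$
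Then (3) gives $20\lambda^2\sum\rho_t\le k/2+20\lambda^2\Delta$, so (2) holds again.

In both versions $k\ge32\Delta$ and $4\lambda^{-1/4}\le1/4$. Lemma 3 and (4) give $\mathbf R(g[A])\le\eta/4+\eta/4$. The total number of steps is at most $2Lk(s+b)$, which has the stated order. □

### 5.3. Classes of dimension one

In dimension one, a stage of about the same length can divide the risk by a power of $L$ rather than by 2.

**Theorem 2.** *Let $\mathcal C$ be a partial concept class of VC dimension at most 1, and let $\epsilon$ be smaller than a suitable absolute constant. There is a mistake-driven algorithm with randomized classifiers that takes $O(L^2/\log^2L)$ steps and, for every problem for $\mathcal C$, outputs a classifier of risk at most $\epsilon$ with probability at least $1-1/L$.*

**Proof:** Take $\lambda=L^{1/4}$, $k=\lceil100L/\log L\rceil$ and $\Delta=\log(5L^2)$. A stage again has $k$ rounds and starts with $V$ equal to the recoded class.

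At the start of round $t$, call a point $x$ *forced* if no $f\in V$ has $f(x)=0$, and let $F_t$ be the set of forced points. Write $x\sim x'$ if no $f\in V$ has $f(x)=f(x')=0$. Forced points in the support of $\mathbf P$ lie in $D$, so the error set of $g[F_t]$ is $O_t=D\setminus F_t$. The round is as follows.

1. Present $g[F_t]$, receive $q$, and set $B_t=\{x:x\sim q\}$.
2. Present $g[a_t]$ and receive $x$.
3. Restrict $V$ to the concepts with $f(q)=1$. If $x\notin D$, restrict it further to those with $f(x)=0$. Update the counters by (1).

After the last round, present $g$ another $k$ times. Return $g[F_{k+1}]$ if all $k$ points received are forced, and return $g[A]$ otherwise.

Let $\eta\ge\max(\mathbf R(g),\epsilon)$. A run that ends early has succeeded, and the variables below are then taken to be zero in the rounds not completed. Let $o_t=\mathbf P(O_t)$, let $\xi_t=1-o_{t+1}/o_t$, and let $\mu_t$ be the conditional mean of $\xi_t$.

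*Wrong votes.* If the second answer is $x\notin D$, then every $q'\in O_t$ with $q'\sim x$ becomes forced. Hence
$$\mu_t\ge\sum_{x\notin D}\nu_t(x)\,\mathbf P(\{q':q'\sim x\}\mid O_t),$$
and the right side is the conditional mean of $\rho_t$. Two applications of Lemma 1 give
$$\sum_t\rho_t\le4\sum_t\xi_t+5\Delta\le4\log(o_1/o_{k+1})+5\Delta.\tag{5}$$

*Missing votes.* Since $F_t\subset B_t$, the set $D\setminus B_t$ lies in $O_t$. Let $q,q'$ be independent samples from $\mathbf P(\cdot\mid O_t)$. If $q\not\sim q'$, then $V$ has the patterns $(0,0)$ and $(1,1)$ on $(q,q')$. As the dimension is at most 1, it lacks $(1,0)$ or $(0,1)$. If it lacks $(1,0)$, the restriction $f(q)=1$ makes $q'$ forced. By symmetry, $\Pr(q\not\sim q')\le2\mu_t$.

So the conditional mean of $\mathbf P(D\setminus B_t)/\eta$ is at most twice that of $(o_t-o_{t+1})/\eta$. The latter variables sum to at most 1. Two more applications of Lemma 1 give
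$$\sum_t\mathbf P(D\setminus B_t)\le(8+9\Delta)\eta\le17\Delta\eta.\tag{6}$$

*The final test.* Let $p=o_{k+1}/\mathbf P(D)$. If $p>\Delta/k$, the probability that all $k$ points are forced is at most $e^{-\Delta}$. If $p<e^{-\Delta}/k$, the probability that some point is not forced is at most $e^{-\Delta}$.

Exclude this error and the four failures of Lemma 1, of total probability at most $5e^{-\Delta}$. If $g[F_{k+1}]$ is returned, its risk is at most $\eta\Delta/k$. If $g[A]$ is returned, then $p\ge e^{-\Delta}/k$, and (5) gives $\sum\rho_t\le9\Delta+4\log k$. For large $L$ this implies (2). Lemma 3 and (6) then bound the risk by $(4L^{-1/16}+68\Delta/k)\eta$.

In both cases the risk is at most $L^{-1/20}\eta$ for large $L$. So $\lceil20L/\log L\rceil\le L$ stages, of $3k$ steps each, suffice. The total failure probability is at most $5Le^{-\Delta}=1/L$. □

## 6. A hard class

### 6.1. Definition of the class

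A point is a triple $x=(p,i,w)$. Here $p\in\{1,\dots,d\}$ is its *part*, the positive integer $i$ is its *index*, and its *row* $w$ is a sequence over $\mathbb Z_4$ with finitely many nonzero entries. The *color* of an ordered pair of distinct points $x=(p,i,w)$ and $x'=(p,i',w')$ in the same part is
$$\chi(x,x')=w(i')-w'(i)\in\mathbb Z_4 .$$
Reversing the pair negates the color.

Let $\mathcal C_d$ consist of the partial concepts $f$ such that, for every such pair, $(f(x),f(x'))$ is not the labeling forbidden by its color:

| $\chi(x,x')$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| forbidden labeling | $(1,1)$ | $(1,-1)$ | $(-1,-1)$ | $(-1,1)$ |

No two points of the same part are shattered, while any $d$ points from different parts are. So $\mathcal C_d$ has VC dimension $d$.

### 6.2. A random training set

Let $m$ be a positive even integer, let $\gamma=1/(100m^2)$, and let $n$ be a multiple of $d$. The training set $\mathcal S$ has one point at each *position* $u=(p,i)$ with $i\le n/d$. It is generated as follows.

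- *Types.* Each position independently receives a type $(j,-)$ or $(j,+)$, where $j=1,2,\dots$, with probabilities
  $$\pi(j,-)=\kappa\gamma^{j-1},\qquad\pi(j,+)=\kappa\gamma^{j-1+m},\qquad\kappa=\frac{1-\gamma}{1+\gamma^m}\ge\frac12 .$$
  The sign of the type is the label of the point.

- *Colors.* Given the types, each pair of positions in the same part independently receives a color from the table below. The reversed pair has the negated color.

  | first | second | color |
  |---|---|---|
  | $(j,+)$ | $(j',+)$ | 1 if $j>j'$; 2 if $j=j'$; 3 if $j<j'$ |
  | $(j,-)$ | $(j',+)$, $j'\neq j$ | 1 if $j>j'$; 0 if $j<j'$ |
  | $(j,-)$ | $(j,+)$ | 2 with probability $\gamma$; otherwise 0 |
  | $(j,-)$ | $(j',-)$ | 1 or 3, each with probability $\gamma$; otherwise 0 |

- *Rows.* For each pair $u=(p,i)$, $u'=(p,i')$ with $i<i'$, draw $w_u(i')$ uniformly and independently. Choose $w_{u'}(i)$ so that $w_u(i')-w_{u'}(i)$ is the color of the pair. All other entries are zero.

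No pair receives a color that forbids its labels. So the uniform distribution on $\mathcal S$, with these labels, is a problem for $\mathcal C_d$. Below, $\mathcal S$ is understood to include the types.

The idea is as follows. One positive point with a high value of $j$ reveals, through its colors, the labels of all points with lower values. A mistake-driven algorithm is unlikely to receive such a point while it still errs on the much more common lower types. Separating $(j,+)$ from $(j,-)$ takes about $m$ answers, because each answer leaves at least a fraction of about $\gamma$ of the remaining negative points looking positive. This cost is paid again for each $j=1,\dots,m$.

### 6.3. The errors of a classifier given a history

A *history* $H$ is a finite list of answers, each consisting of a position together with its type and its row. These positions are *seen*. The symbol $\mathbf E_H$ denotes expectation over $\mathcal S$, generated as above and conditioned only on the types and rows of the seen positions.

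Each entry of a row that refers to another position is uniform, and is independent of all types and colors. Hence under this conditioning the unseen types are still independent with distribution $\pi$, and the colors of pairs involving an unseen position still follow the table. In the row of an unseen position, the entries for the other unseen positions of its part are independent and uniform. The entries for the seen positions are determined by its *profile*, which is the vector of its colors toward the seen positions of its part.

Fix a classifier. Let $\ell_u$ be its probability of error on the point at position $u$, and let $Z=\sum_u\ell_u$. The risk of the classifier is $Z/n$.

**Lemma 4.** *For every history and every classifier, $\mathbf E_H(Z-\mathbf E_HZ)^2\le n/2$.*

**Proof:** The terms of seen positions are constant, and terms in different parts are independent. Let $u=(p,i)$ and $u'=(p,i')$ be distinct unseen positions, with types $\tau_u$ and $\tau_{u'}$. Define
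$$\alpha_{uu'}=\mathbf E_H[\ell_u\mid\tau_u,w_u(i')]-\mathbf E_H[\ell_u\mid\tau_u].$$
Given $\tau_u$, the entries $w_u(i')$ for different unseen $u'$ are independent. So the $\alpha_{uu'}$ are mutually orthogonal projections of $\ell_u-\mathbf E_H\ell_u$, and $\sum_{u'}\mathbf E_H\alpha_{uu'}^2\le1/4$.

Given $\tau_u,\tau_{u'},w_u(i')$ and $w_{u'}(i)$, the remainders of the two rows are independent, and the distribution of each depends only on its own type. The two types are independent, and each of the two entries is uniform given both types. Therefore the covariance of $\ell_u$ and $\ell_{u'}$ equals
$$\mathbf E_H[\alpha_{uu'}\alpha_{u'u}]\le\tfrac12\big(\mathbf E_H\alpha_{uu'}^2+\mathbf E_H\alpha_{u'u}^2\big).$$
The covariances of all ordered pairs sum to at most $n/4$, and so do the variances. □

A part that has supplied $t$ answers is at *level* $j=1+\lfloor t/m\rfloor$. At that level, the types $(j',+)$ with $j'>j$ and $(j',-)$ with $j'>j+1$ are called *early*. An answer is early if its type is early for the level of its part just before the answer. A part is *alive* if it has supplied fewer than $m^2$ answers, none of them early. The level of an alive part is at most $m$.

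**Lemma 5.** *Let $u$ be an unseen position in an alive part at level $j$. For every classifier,*
$$\mathbf E_H\ell_u\ge\pi(j,+)/2\qquad\text{and}\qquad\mathbf E_H\big[\ell_u\,1\{\tau_u\text{ is early}\}\big]\le6\gamma\,\mathbf E_H\ell_u .$$

**Proof:** No seen positive point of the part has a type above $(j,+)$. Consider the profile $v$ in the following table. The last two columns give the probability of each of its entries under two possible types of $u$.

| type of the seen position | entry of $v$ | under $(j,+)$ | under $(j,-)$ |
|---|---|---|---|
| $(j',+)$, $j'<j$ | 1 | $1$ | $1$ |
| $(j,+)$ | 2 | $1$ | $\gamma$ |
| $(j',-)$, $j'>j$ | 3 | $1$ | $\gamma$ |
| $(j',-)$, $j'\le j$ | 0 | $\ge1-\gamma$ | $1-2\gamma$ |

The types in the second and third lines are early at every level below $j$. So at most $m$ seen positions belong to those lines. Since $(1-2\gamma)^{m^2}\ge1/2$, the profile $v$ has probability at least $1/2$ under $(j,+)$, and at least $\gamma^m/2$ under $(j,-)$.

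Given the profile, the row of $u$ is independent of its type. Let $\beta$ be the probability that the classifier answers 1, given the profile $v$. Then
$$\mathbf E_H\ell_u\ge\tfrac12\pi(j,+)(1-\beta)+\tfrac12\gamma^m\pi(j,-)\beta=\pi(j,+)/2 .$$

The early positive types have total probability at most $2\gamma\pi(j,+)\le4\gamma\,\mathbf E_H\ell_u$.

All the types $(j',-)$ with $j'\ge j+1$ give the same distribution of profiles, and hence the same conditional probability of error. So the early negative types contribute to $\mathbf E_H\ell_u$ at most $2\gamma$ times as much as the type $(j+1,-)$ does. This is at most $2\gamma\,\mathbf E_H\ell_u$. □

## 7. The lower bound and its consequences

### 7.1. Proof of the lower bound

In the next theorem, an algorithm that has stopped is regarded as presenting its output at all later steps.

**Theorem 3.** *Let $\epsilon$ be smaller than a suitable absolute constant, and let $n\ge d^2/\epsilon^3$ be a multiple of $d$. For every mistake-driven algorithm, even with randomized classifiers, there is a problem for the partial class $\mathcal C_d$, with $\mathbf P$ uniform on $n$ points, on which the following holds with probability at least $3/4$. Each of the first*
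$$\left\lceil\frac{dL^2}{33\log^2L}\right\rceil$$
*classifiers presented has risk greater than $\epsilon$.*

**Proof:** Let $m$ be the largest even integer for which $\epsilon_0=\gamma^{2m}=(100m^2)^{-2m}$ is at least $\epsilon$. Then $m=(1+o(1))L/(4\log L)$, so $T=dm^2/2$ is at least the number in the statement.

By averaging, it is enough to fix the coins of the algorithm and prove the claim for the random training set of Section 6.2. The next classifier is then a function of the history. Write $\bar Z=\mathbf E_HZ$ for that classifier.

Call a history *good* if at least $d/4$ parts are alive. An alive part has at least $n/d-m^2\ge n/(2d)$ unseen positions. By Lemma 5, a good history has
$$\bar Z\ge\frac d4\cdot\frac n{2d}\cdot\frac{\gamma^{2m-1}}4\ge3n\epsilon_0 .$$
Also $\epsilon_0\sqrt n\ge d\epsilon_0^{-1/2}\ge100dm^2$. So Lemma 4 gives, for a good history,
$$\mathbf E_H\left|\frac Z{\bar Z}-1\right|\le\frac1{4\epsilon_0\sqrt n}\le\frac1{800T}.\tag{7}$$

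*An idealized run.* The true run returns position $u$ with probability $\ell_u/Z$. The denominator depends on unseen points, so I first consider a run in which it is replaced by $\bar Z$.

From a good history $H$, the idealized run appends position $u$, with a given type and row, with probability
$$\Pr\nolimits_H(u\text{ has that type and row})\cdot\ell_u/\bar Z .$$
It halts when the history ceases to be good.

The seen positions of an alive part do not have early types. So by Lemma 5, each step gives an early answer in an alive part with probability at most $6\gamma$. The expected number of such answers in $T$ steps is at most $6\gamma T=0.03d$.

At most $d/2$ parts can supply $m^2$ answers in $T$ steps. For the history to cease to be good, more than $d/4$ parts must therefore be lost to early answers. By Markov's inequality, the history is still good after $T$ steps with probability at least $0.88$.

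*Comparison with the true run.* Define two sub-probability measures on pairs $(H,\mathcal S)$, where $H$ has length $t$.

- $I_t(H,\mathcal S)$ is zero unless $H$ is good. For good $H$, it is the probability that the idealized run produces $H$, multiplied by $\Pr_H(\mathcal S)$.
- $J_t(H,\mathcal S)$ is the probability that the training set is $\mathcal S$, the true run produces $H$, and its first $t$ classifiers all have risk greater than $\epsilon_0$.

Then $I_0=J_0$. Let $H'$ extend $H$ by position $u$, with its type and row taken from $\mathcal S$. Let $G=1\{Z>n\epsilon_0\}$, and read $G/Z$ as zero when $G=0$. By the definitions,
$$I_{t+1}(H',\mathcal S)\le I_t(H,\mathcal S)\,\frac{\ell_u}{\bar Z},\qquad J_{t+1}(H',\mathcal S)=J_t(H,\mathcal S)\,\frac{G\,\ell_u}Z,$$
where the first right side is zero if $H$ is not good.

Let $\Gamma_t=\sum(I_t-J_t)_+$. Summing over $u$, $H$ and $\mathcal S$ gives
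$$\Gamma_{t+1}\le\Gamma_t+\sum_{H\text{ good},\ \mathcal S}I_t(H,\mathcal S)\left(\frac Z{\bar Z}-G\right)_+ .$$
If $H$ is good and $G=0$, then $Z/\bar Z\le1/3$. So in all cases $(Z/\bar Z-G)_+\le|Z/\bar Z-1|$, and (7) gives $\Gamma_T\le1/800$.

The total mass of $J_T$ is therefore at least $0.88-1/800>3/4$. This mass is the probability that the first $T$ classifiers all have risk greater than $\epsilon_0\ge\epsilon$. □

### 7.2. Training sets and IID sequences

The first consequence concerns the number of microchoices needed to fit a training set.

**Corollary 1.** *Consider mistake-driven algorithms with randomized classifiers that must, with probability at least $1/2$, classify correctly all $n$ points of any training set labeled by a member of the class. Let $n$ exceed a suitable absolute constant. For every partial class of VC dimension at most $d$, $O(d\log^2n/\log\log n)$ steps suffice. If $n\ge d^3$ is a multiple of $d$, then $\mathcal C_d$ requires $\Omega\big(d\log^2n/(\log\log n)^2\big)$ steps.*

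**Proof:** Use Theorem 1(a) with $\epsilon=1/(2n)$, and Theorem 3 with $\epsilon=n^{-1/9}$. □

The second consequence concerns prediction on an IID sequence of $N$ examples. A mistake-driven algorithm predicts with its current classifier until it errs, and takes the misclassified example as its answer. An unrestricted algorithm may use all earlier examples.

For any partial class of VC dimension $d$, the one-inclusion predictor errs on the $t$-th example with probability at most $d/t$ (Haussler, Littlestone, & Warmuth, 1994; extended to partial classes by Alon et al., 2021). For $N\ge d$, it therefore makes at most $d(1+\log(N/d))$ mistakes in expectation.

**Corollary 2.** *Let $N/d$ exceed a suitable absolute constant. For every mistake-driven algorithm there is a problem for $\mathcal C_d$ on which, with probability at least $1/2$, it makes*
$$\Omega\left(\frac{d\log^2(N/d)}{(\log\log(N/d))^2}\right)$$
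*mistakes on $N$ IID examples.*

**Proof:** Apply Theorem 3 with $\epsilon=\sqrt{d/N}$, and let $T'\le dL^2$ be the number of classifiers in its statement. Condition on the sequence of classifiers and answers. On the event in that theorem, the expected waiting time for each of the first $T'$ mistakes is at most $1/\epsilon$. The total is at most $dL^2/\epsilon=NL^2\epsilon\le N/4$. By Markov's inequality, all $T'$ mistakes occur within $N$ examples with probability at least $(3/4)^2$. □

## 8. Conclusion

Every partial concept class of VC dimension $d$ can be learned, from noise-free data, with the same access to the data as the perceptron algorithm has. In the worst case this takes $d\log^2(1/\epsilon)$ random misclassified points, up to powers of $\log\log(1/\epsilon)$. For some partial classes, discarding the correctly classified examples thus costs nearly a full logarithmic factor in the number of mistakes.

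Several matters are not settled here. For $d\ge2$, the bounds for randomized classifiers differ by a factor of $\log\log(1/\epsilon)$. The lower bound uses undefined labels, so it leaves open whether total classes admit a smaller exponent. Finally, the algorithms are not claimed to be computationally efficient.

## Note

1. Discreteness serves to avoid questions of measurability. It covers every finite training set in any feature space, and the upper bounds do not depend on the size of the support.
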